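# Multiobjective Control-Approximation Problems with Zero Right-Hand Side – Universality and Complexity of Strong Duality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wanka's strong duality theorem for multiobjective control-approximation problems assumes that the constant term $f$ of the linear restrictions is not zero. The same dual is studied here for $f=0$, with arbitrary finite dimension and number of objectives. For piecewise linear problems it is $\forall\mathbb R$-complete to decide whether the conclusion of the theorem remains true. For unconstrained rectilinear location problems, the sets of points without duality gap are, up to affine equivalence, exactly the bounded semialgebraic sets. Deciding whether an unconstrained location problem has such a point is polynomial for the Euclidean norm, NP-complete for the maximum norm, $\exists\mathbb R$-complete for the rectilinear norm, and NP-hard for every other $\ell_r$-norm with rational $r$. Nevertheless, in every norm the primal and dual image sets of such a location problem have distance zero.

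**Key Words.** Vector duality, control-approximation, location problems, semialgebraic sets, existential theory of the reals.

## 1. Introduction

We study the simultaneous minimization of objectives
$$f_i(u)=\langle l_i^*,u\rangle+\|x_i-S_iu\|,\qquad i=1,\dots,m.$$
The best-known instance is the point-objective location problem, in which $f_i(u)=\|x_i-u\|$ (Refs. 2, 3).

Extending earlier work on vectorial location duality (cf. Refs. 4, 5), Wanka (Ref. 1) constructed a dual for such problems, allowing powers of norms and restrictions $Bu+Cv+f\le 0$. He speaks of strong duality when some primal and some dual objective vector coincide. His main theorem gives such a coincidence at every properly efficient point, provided that a Slater condition holds and $f\ne0$. The second assumption excludes the location problem in its natural formulation, without restrictions.

It is known that duals of this type, which include those of Isermann and Jahn (Refs. 6, 7), can fail at a zero right-hand side (cf. Refs. 8, 9). Later work removed the defect by changing the dual (Refs. 9–11). To our knowledge, it has not been determined how much of the strong duality theorem survives for the original dual. In particular, one may ask whether $f\ne0$ can be replaced by a simple necessary and sufficient condition.

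Section 3 shows that no such condition can be checked in polynomial time unless $\mathrm P=\exists\mathbb R$. Even when the efficient set is a simplex on which all objectives are affine, the points without gap can form any semialgebraic subset containing a distinguished vertex.

Section 4 gives the following results for unconstrained location problems in $\mathbb R^d$, with $d$ and $m$ unrestricted.

| Norm | Points without gap | Deciding strong duality |
|---|---|---|
| $\ell_2$ | at most one | polynomial |
| $\ell_\infty$ | a semilinear set | NP-complete |
| $\ell_1$ | an affine copy of any bounded semialgebraic set | $\exists\mathbb R$-complete |
| $\ell_r$, $r>1$ rational, $r\ne2$ | not classified here | NP-hard |

The first and third rows show what the choice of norm can do. The second and third differ although both problems can be written as linear vector programs. These lower bounds concern exact equality of objective vectors for the dual of Ref. 1. They do not apply to the repaired duals.

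The criterion behind our proofs parallels the scaling characterization of Lindahl equilibria by Elliott and Golub (Ref. 12). The closest precedents for the results also come from equilibrium theory. They are the universality theorems for equilibrium prices (Ref. 13) and Nash equilibria (Refs. 14–16), and $\exists\mathbb R$-completeness for exchange markets (Ref. 17). References 15 and 16 obtain nonempty compact semialgebraic sets as projections of equilibrium sets. Here no projection is taken, the sets need not be closed, and the only data are finitely many points in $\ell_1^d$.

## 2. Problem Formulation

Let $U,X_1,\dots,X_m$ be finite-dimensional normed spaces, and let $\hat K\subseteq U$ be a closed convex cone with dual cone $\hat K^*$. Given $x_i\in X_i$, $l_i^*\in U^*$ and linear maps $S_i:U\to X_i$, consider
$$(P)\qquad F(u)=\big(\langle l_i^*,u\rangle+\|x_i-S_iu\|\big)_{i=1}^m\ \to\ \underset{u\in\hat K}{v\text{-}\min},$$
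$$(P^*)\qquad G(p^*)=\big(\langle p_i^*,x_i\rangle\big)_{i=1}^m\ \to\ \underset{p^*\in\hat B}{v\text{-}\max},$$
where
$$\hat B=\Big\{p^*:\ \|p_i^*\|\le1\text{ for all }i,\quad \exists\,\lambda>0:\ \sum_i\lambda_i(l_i^*-S_i^*p_i^*)\in\hat K^*\Big\}.$$
The components of $F$ and $G$ are denoted by $f_i$ and $g_i$, and vector inequalities are componentwise. A point is *properly efficient* if it minimizes $\lambda^TF$ on $\hat K$ for some $\lambda>0$.

**Remark 2.1.** This is the pair of Ref. 1 for $W_i=\{x_i\}$, $\alpha_i=n_i=1$ and the scalar restrictions $v\ge0$, $-v+f\le0$, taken at $f=0$. These restrictions do not affect $u$, and the Slater condition holds for every $f$. For $f\neq0$ the dual objective contains the extra vector $-f\delta^*$ with $\lambda^T\delta^*=0$, and every properly efficient value is a dual value. Thus all gaps below are due to $f=0$ alone.

We call $(P)$ *elementary* if all $X_i=\mathbb R$ and $\hat K$ is given by finitely many linear inequalities. We call it a *location problem* if $X_i=\hat K=U$, $S_i=I$ and $l_i^*=0$. The $x_i$ are then the *demand points*.

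**Definition 2.1.** The *contact set* is $\mathcal C=\{u\in\hat K:F(u)\in G(\hat B)\}$. *Strong duality* holds if $\mathcal C\ne\emptyset$. *Full strong duality* holds if $\mathcal C$ contains all properly efficient points.

By weak duality, full strong duality is the conclusion of Theorem 4.1 of Ref. 1.

**Lemma 2.1.** A point $u\in\hat K$ lies in $\mathcal C$ if and only if there are $\lambda>0$ and $q_i\in\partial f_i(u)$ with
$$\sum_i\lambda_iq_i\in\hat K^*,\qquad \langle q_i,u\rangle=0\quad(i=1,\dots,m).\tag{1}$$
Every $u\in\mathcal C$ is properly efficient and satisfies $F(u)\le F(0)$.

**Proof.** For $\|p_i^*\|\le1$ and $q_i=l_i^*-S_i^*p_i^*$ we have
$$f_i(u)-g_i(p^*)=\big[\|x_i-S_iu\|-\langle p_i^*,x_i-S_iu\rangle\big]+\langle q_i,u\rangle .$$
The bracket is nonnegative, and $\partial f_i(u)$ consists of the $q_i$ obtained from those $p_i^*$ for which it vanishes. Hence (1) implies $u\in\mathcal C$.

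Conversely, let $F(u)=G(p^*)$ with $p^*\in\hat B$, and sum the identities with the associated weights. Since $\langle\sum\lambda_iq_i,u\rangle\ge0$, all brackets vanish, and (1) follows. The last two assertions follow from (1) and the subgradient inequality. □

For example, the demand points $1$ and $2$ on the real line give $\mathcal C=\emptyset$.

In all complexity statements the data are rational. The class $\exists\mathbb R\supseteq\mathrm{NP}$ consists of the problems polynomially reducible to deciding existential sentences over the reals. The class $\forall\mathbb R$ consists of their complements. We use that 3-SAT and PARTITION are NP-complete (Ref. 18).

We also use that solvability of a system of equations of the forms $\xi_i=1$, $\xi_i+\xi_j=\xi_k$, $\xi_i\xi_j=1$ in $[\frac12,2]^n$ is $\exists\mathbb R$-complete (Ref. 19). Substituting $\xi=2nt$ and summing squares shows that it is $\exists\mathbb R$-hard to decide whether
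$$H(t)=0\quad\text{for some }t\in\Omega=\big[\tfrac1{4n},\tfrac1n\big]^n,\tag{2}$$
where $H\ge0$ is an integer polynomial of degree at most four.

## 3. Full Strong Duality

We first encode semialgebraic sets by positive null vectors. The last step of the proof is the usual introduction of a variable for each monomial.

**Lemma 3.1.** For every semialgebraic $E\subseteq\mathbb R^n$ there is a matrix pencil $M(t)=M_0+\sum_jt_jM_j$ such that, for $t\ge0$,
$$t\in E\iff M(t)\mu=0\ \text{ for some }\mu>0 .$$
If $E$ is defined by integer polynomials, the matrices can be taken integral.

**Proof.** Write $E$ as a conjunction of clauses
$$P_1(t)>0\ \vee\dots\vee\ P_h(t)>0\ \vee\ Q(t)=0.$$
Several equations in one clause are merged by multiplication, and $Q=1$ if there is none. Such a clause holds if and only if
$$Q(t)\Big(\sum_{i=1}^hP_i(t)\eta_i-\eta_0\Big)=0\tag{3}$$
has a solution with all $\eta_i>0$. Use separate unknowns for separate clauses.

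Expand the coefficients in (3) in the monomials $(1+t)^\alpha=\prod_j(1+t_j)^{\alpha_j}$. For each unknown $\eta$ and each $\alpha$ up to the largest degree, replace $(1+t)^\alpha\eta$ by a new unknown $\mu_{\eta,\alpha}$. Add the equations
$$\mu_{\eta,\alpha+e_j}=(1+t_j)\mu_{\eta,\alpha}$$
between these unknowns. For $t\ge0$, positive solutions of the two systems correspond to each other. □

The construction takes polynomial time if the clauses are given and have bounded degree. Put
$$T=\Big\{t\in\mathbb R^n:\ t\ge0,\ \sum_jt_j\le1\Big\}.$$

**Theorem 3.1.** Let $E\subseteq T$ be semialgebraic with $0\in E$. There are an elementary problem $(P)$ and an injective affine map $t\mapsto u(t)$ such that:

(i) the efficient set is $u(T)$, all its points are properly efficient, and $F$ is affine and injective on it;

(ii) $\mathcal C=u(E)$.

If $E$ is defined by integer polynomials, the data can be taken integral.

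**Proof.** Take $M(t)$ from Lemma 3.1, with columns $a=1,\dots,N$. After deleting redundant equations, the rows of $(M_0|\cdots|M_n)$ are linearly independent.

The control is $u=(t,s,y,v,w)$. Here $t\in\mathbb R^n$ and $s\in\mathbb R$, the vector $y$ has one entry per row of $M$, and $v,w$ have entries $v_{aj}^\pm,w_{aj}^\pm$ for $a\le N$, $j\le n$. Define $\hat K$ by
$$\sum_j(v_{aj}^++v_{aj}^-)=(M_0^Ty)_a,\qquad w_{aj}^++w_{aj}^-=(M_j^Ty)_a,\tag{4}$$
$$v_{aj}^\pm\pm2w_{aj}^\pm\ge0,\qquad t_j+v_{aj}^\pm\ge0,\qquad s-\sum_jt_j\ge0.\tag{5}$$
The objectives are
$$f_0=-\sum_jt_j+(3n+1)|1-s|,\qquad f_{aj}^\pm=t_j+v_{aj}^\pm+3\,|1-s+w_{aj}^\pm| .$$
Put $u(t)=(t,1,0,0,0)$. For $t\in T$ this point is admissible, with $f_0=-\sum_j t_j$ and $f_{aj}^\pm=t_j$.

*Proof of (i).* For $u\in\hat K$ put
$$t_j'=\max(0,\,t_j-3|1-s|),\qquad \hat t=\frac{t'}{\max(1,\sum_jt_j')}\in T.$$
By (5), we have $f_{aj}^\pm\ge0$ and $f_{aj}^\pm\ge t_j-3|1-s|+|w_{aj}^\pm|$. Also, $f_0-|1-s|$ is at least $-\sum_jt_j'$ and at least $-1$. Hence
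$$f_{aj}^\pm(u)\ge\hat t_j,\qquad f_0(u)\ge-\sum_j\hat t_j+|1-s|,$$
and so $F(u)\ge F(u(\hat t))$.

If equality holds, then $s=1$, $\sum_j t_j=\sum_j\hat t_j$ and $\hat t_j\ge t_j+|w_{aj}^\pm|$. This gives $t=\hat t$ and $w=0$, then $v=0$, and finally $y=0$ by (4). Thus all efficient points lie in $u(T)$.

With $\lambda_0=2N$ and $\lambda_{aj}^\pm=1$, the function $\lambda^TF$ vanishes on $u(T)$ and is therefore nonnegative on $\hat K$. This proves (i).

*Proof of (ii).* Fix $t\in T$, and use dots for the arguments of linear forms. The subgradients of $f_0$ and $f_{aj}^\pm$ at $u(t)$ are
$$-\sum_j\dot t_j+\kappa\dot s\quad(|\kappa|\le3n+1),\qquad \dot t_j+\dot v_{aj}^\pm+\tau(\dot w_{aj}^\pm-\dot s)\quad(|\tau|\le3).$$
They annihilate $u(t)$ exactly when $\kappa=\sum_jt_j$ and $\tau=t_j$. By Lemma 2.1, $u(t)\in\mathcal C$ if and only if, for some $\lambda>0$, the form
$$\lambda_0\sum_j(t_j\dot s-\dot t_j)+\sum_{a,j,\pm}\lambda_{aj}^\pm\big(\dot t_j-t_j\dot s+\dot v_{aj}^\pm+t_j\dot w_{aj}^\pm\big)\tag{6}$$
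belongs to $\hat K^*$.

If $t\in E$, choose $\mu>0$ with $M(t)\mu=0$, and put $\lambda_{aj}^\pm=\mu_a$ and $\lambda_0=2\sum_a\mu_a$. By (4), the form (6) equals $\dot y^TM(t)\mu=0$ on $\hat K$. Hence $u(t)\in\mathcal C$.

Conversely, let (6) belong to $\hat K^*$. By Farkas' lemma it is a combination of the forms defining $\hat K$. Denote the multipliers of (4) by $\mu_a,\nu_{aj}$, and those of the first two groups in (5) by $\phi_{aj}^\pm,\sigma_{aj}^\pm\ge0$. Since (6) vanishes at $u(t)$, we have $\sigma_{aj}^\pm t_j=0$. Comparing the coefficients of $\dot v,\dot w,\dot y$ gives
$$\lambda_{aj}^\pm=\mu_a+\phi_{aj}^\pm+\sigma_{aj}^\pm,\qquad t_j\lambda_{aj}^\pm=\nu_{aj}\pm2\phi_{aj}^\pm,\qquad M_0\mu+\sum_jM_j\nu_{\cdot j}=0.$$
Therefore
$$t_j\mu_a-\nu_{aj}=(2-t_j)\phi_{aj}^+=-(2+t_j)\phi_{aj}^- .$$
The middle expression is nonnegative and the last is nonpositive. Thus $\phi=0$, $\nu_{aj}=t_j\mu_a$ and $M(t)\mu=0$. If some $t_j>0$, then $\mu_a=\lambda_{aj}^+>0$ for every $a$, so $t\in E$. Otherwise $t=0\in E$. □

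**Theorem 3.2.** Deciding full strong duality for elementary problems is $\forall\mathbb R$-complete.

**Proof.** Apply Theorem 3.1 to $E=T\setminus\{t\in\Omega:H(t)=0\}$. This set contains $0$. It is described by the inequalities of $T$ and one clause, saying that $H>0$ or an inequality of $\Omega$ is violated. So the construction takes polynomial time. Since $\Omega\subseteq T$, full strong duality holds exactly when (2) fails.

For membership, full strong duality fails if and only if there is a properly efficient $u$ for which the system
$$\lambda_i\ge1,\qquad|\pi_i|\le\lambda_i,\qquad\pi_ix_i=\lambda_if_i(u),\qquad\sum_i(\lambda_il_i^*-S_i^*\pi_i)\in\hat K^*$$
has no solution. Here $\pi_i=\lambda_ip_i^*$, and $\hat K^*$ is generated by the given constraint vectors. The system is linear for fixed $u$, so Farkas' lemma expresses its unsolvability by an existential formula of polynomial size. The subgradient optimality condition does the same for proper efficiency. □

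## 4. Strong Duality for Location Problems

For location problems the first condition in (1) reads $\sum\lambda_iq_i=0$. The inequality $F(u)\le F(0)$ shows that $\mathcal C$ is bounded.

**Theorem 4.1.** For the Euclidean norm, let $u_0$ be the projection of $0$ onto the affine hull of the demand points. Then $\mathcal C=\{u_0\}$ if $u_0$ is a demand point or lies in the relative interior of their convex hull. Otherwise $\mathcal C=\emptyset$. In particular, strong duality is decidable in polynomial time.

**Proof.** If $u\ne x_i$, then $q_i=(u-x_i)/\|u-x_i\|$. Hence (1) implies that $u$ is a demand point or a strictly positive convex combination of the demand points. It also implies $\langle u-x_i,u\rangle=0$ for all $i$. Thus $u=u_0$.

The converse is immediate if $u_0$ is not a demand point. If $u_0=x_1$, take unit weights for $i>1$, with $q_i=0$ when $x_i=x_1$. Then put $q_1=-\lambda_1^{-1}\sum_{i>1}q_i$ with $\lambda_1$ large. The criterion can be tested by linear programming. □

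The next theorem is our main result. Its proof uses antipodal pairs of demand points to impose exact linear restrictions on contact points.

**Theorem 4.2.** For the rectilinear norm the following hold.

(i) Every contact set is bounded and semialgebraic. Conversely, for every bounded semialgebraic $E\subseteq\mathbb R^n$ there are a location problem in some $\ell_1^d$ and an injective affine map $\iota$ with $\mathcal C=\iota(E)$. The set $F(U)\cap G(\hat B)$ of this problem is also an affine copy of $E$.

(ii) Deciding strong duality is $\exists\mathbb R$-complete.

**Proof.** Condition (1) is an existential formula of polynomial size. This gives membership in $\exists\mathbb R$ and, by the Tarski–Seidenberg theorem, semialgebraicity. The construction has three steps.

*Step 1: An elementary problem.* Regard the real coefficients defining $E$ as additional variables. Then $E$ is a fibre of a set defined by integer polynomials. Intersect that set with a large integer cube, and apply a rational dilation and translation. We obtain a set $E'\subseteq T$, defined by integer polynomials, on which $t_1$ is bounded away from zero. A copy of $E$ is cut out of $E'\cup\{0\}$ by finitely many inequalities $\pm t_j\le\beta$ with real $\beta$.

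Apply Theorem 3.1 to $E'\cup\{0\}$. On its contact set $s=1$. By adding a multiple of this equation, each cutting inequality can be written as $\langle c,u\rangle\le\beta$ with $c$ integral and $\beta>0$. For each of them add the objective
$$\langle c,u\rangle+|\beta-\langle c,u\rangle| .$$
Its subgradients are multiples of $c$, and a nonzero one occurs only where $\langle c,u\rangle\ge\beta>0$. So (1) forces the subgradient $0$, which is available exactly when $\langle c,u\rangle\le\beta$. The contact set is now an affine copy of $E$.

*Step 2: Removal of the cone.* Write $\hat K$ by integer inequalities $\langle c,u\rangle\ge0$, and replace each by the objective $|\langle c,u\rangle|-\langle c,u\rangle$. This function is positively homogeneous, so each subgradient $q$ has $\langle q,u\rangle$ equal to its value. Thus (1) forces $\langle c,u\rangle\ge0$. The subdifferential is then $[-2,0]\,c$ if the inequality is active, and $\{0\}$ otherwise.

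By Farkas' lemma, the elements of $\hat K^*$ annihilating $u$ are the nonnegative combinations of the active vectors $c$. Hence the contact set is unchanged. We now have an unconstrained problem on some $\mathbb R^e$ with
$$f_i(u)=\langle l_i^*,u\rangle+|x_i-S_iu|,$$
where $l_i^*$ and $S_i$ are integer linear forms.

*Step 3: The demand points.* Choose a list of linear forms $\varphi_1,\dots,\varphi_d$ on $\mathbb R^e$ with these properties:

- The first $e$ are the coordinates.
- Each later entry is minus the sum of some earlier entries, possibly none.
- The last entry is minus the sum of all earlier entries.
- For each $i$, the forms $2S_i$ and $-(l_i^*+S_i)$ occur at different positions $a(i)$ and $b(i)$.

The second rule allows negation, copying and addition. Binary expansion therefore gives such a list of polynomial length.

The map $\varphi$ is injective. Its image $V$ is defined by equations $\sum_{j\in I_k}z_j=0$, $e<k\le d$, where $I_d=\{1,\dots,d\}$. Consequently the sign vectors $\sigma^k=\mathbf 1-2\cdot\mathbf 1_{I_k}$ span $V^\perp$.

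Choose an integer $R>\max_{t\in T}\|\varphi(u(t))\|_\infty$. The demand points are all $\pm R\sigma^k$, together with one point $y_i$ for each objective $f_i$. The point $y_i$ has entry $2x_i$ at $a(i)$, entry $2R$ at $b(i)$, and entry $-2R$ elsewhere. Since $\sum_j\varphi_j=0$,
$$\|y_i-\varphi(u)\|_1=2f_i(u)+2R(d-1)\qquad\text{if }\|\varphi(u)\|_\infty<2R.\tag{7}$$

Let $q^\pm$ be subgradients at $z$ of the distances to $\pm R\sigma^k$, both annihilating $z$. Their sum is a subgradient of $2\sum_j\max(R,|z_j|)$. Hence $(q_j^++q_j^-)z_j>0$ whenever $q_j^++q_j^-\ne0$. It follows that $q^+=-q^-$ and $\|z\|_\infty\le R$. In each coordinate at least one of the two absolute values is differentiable at $z_j$. This gives $q^\pm=\mp\sigma^k$, and so $\langle\sigma^k,z\rangle=0$.

Conversely, $\mp\sigma^k$ are such subgradients whenever $\|z\|_\infty\le R$ and $\langle\sigma^k,z\rangle=0$. With positive weights, these subgradients add up to an arbitrary vector of $V^\perp$.

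Thus $z$ is a contact point if and only if $z=\varphi(u)$ for some $u$, $\|z\|_\infty\le R$, and there are $\lambda>0$ and $Q_i\in\partial\|y_i-\cdot\|_1(z)$ with
$$\sum_i\lambda_i\varphi^*Q_i=0,\qquad\langle\varphi^*Q_i,u\rangle=0 .$$
By (7) and the chain rule, $\varphi^*Q_i$ ranges over $2\partial f_i(u)$. By the choice of $R$, the new contact set is therefore the image of the old one under $\varphi$.

On this set the distances to $\pm R\sigma^k$ are constant, as are the objectives added in Steps 1 and 2. Together with (7) and Theorem 3.1(i), this proves (i).

For hardness, start Step 1 with the set $\{t\in T:H(t)\sum_jt_j=0\}$ and cut with the inequalities of $\Omega$. All steps take polynomial time, and $\mathcal C\ne\emptyset$ exactly when (2) holds. □

The maximum norm behaves differently. Recall that a semilinear set is a finite union of relatively open polyhedra.

**Theorem 4.3.** For the maximum norm, $\mathcal C$ is semilinear, and deciding strong duality is NP-complete.

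**Proof.** Call $(i,k,\sigma)$, $\sigma=\pm1$, *active* if $\sigma(u_k-x_{ik})=\|u-x_i\|_\infty$. Condition (1) asks for weights $w_{ik\sigma}\ge0$ on the active triples, at least one positive for each $i$, such that
$$\sum_{i,\sigma}\sigma w_{ik\sigma}=0\ \text{ for all }k,\qquad\sum_{k,\sigma}\sigma w_{ik\sigma}u_k=0\ \text{ for all }i.\tag{8}$$
Multiplying $w_{ik\sigma}$ by $|u_k|$ whenever $u_k\ne0$ shows that solvability depends only on the active triples and the signs of the $u_k$. Hence $\mathcal C$ is a union of cells determined by the signs of
$$u_k,\qquad u_k-x_{ik},\qquad (u_k-x_{ik})\pm(u_j-x_{ij}).$$
Each nonempty cell contains a rational point of polynomial size, at which (8) can be tested by linear programming. This proves semilinearity and membership in NP.

Given a 3-SAT instance, use one coordinate for each literal $\ell$ of each variable, and one for each pair of a clause $c$ and a literal $\ell\in c$. Writing $\bar\ell$ for the negation of $\ell$, take the demand points
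$$x_\ell=4e_\ell-3e_{\bar\ell}+3\sum_{c\ni\ell}e_{c\ell},\qquad x_c=-3\sum_{\ell\in c}e_{c\ell}.$$

Let $u\in\mathcal C$. From $F(u)\le F(0)$ we get $u_\ell\in[0,1]$ and $u_{c\ell}\in[-1,0]$. So a demand point can be active only in coordinates where it is nonzero. The second equation of (8) for $x_c$ shows that some coordinate $c\ell$ with $u_{c\ell}=0$ carries positive weight. By the first equation this coordinate is active for $x_\ell$, so $\|x_\ell-u\|_\infty=3$. Since $\|x_\ell-x_{\bar\ell}\|_\infty=7$, this cannot happen for both $\ell$ and $\bar\ell$. Making these literals true satisfies every clause.

Conversely, given a satisfying assignment, put $u_\ell=1$ for true literals and set all other coordinates to zero. For each true $\ell$, the coordinate $\bar\ell$ is active for $x_\ell$ and $x_{\bar\ell}$ with opposite signs. For each true $\ell\in c$, the coordinate $c\ell$ is active for $x_\ell$ and $x_c$ with opposite signs. Unit weights on these triples cover all demand points and solve (8). □

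Hardness does not depend on the norm being polyhedral.

**Theorem 4.4.** For each fixed rational $r>1$, $r\ne2$, deciding strong duality for location problems in $\ell_r^d$ is NP-hard, even when $m=d$.

**Proof.** On $[0,1]$ define
$$\psi(t)=\frac1{t^{r-1}+(1-t)^{r-1}},\qquad\omega(t)=t^{r-1}\psi(t).$$
Then $\omega$ is an increasing bijection of $[0,1]$, with $\omega'=(r-1)(t(1-t))^{r-2}\psi^2$ in the interior. Both $\omega$ and $\omega^{-1}$ are Hölder continuous. On $(0,\frac12)$ the derivative $\psi'$ has a constant sign $\gamma=\pm1$.

*Step 1: A system of equations.* Take demand points with coordinates $x_{ik}=\Delta_k(a_k+\delta_{ik})$, where $\Delta_k>0$ and $\delta_{ik}$ is the Kronecker symbol. Write $u_k=\Delta_k(a_k+t_k)$. Efficient points have $t\in[0,1]^m$. For such $t$ and $u\ne x_i$, the gradient of $f_i$ is a negative multiple of the vector $J_i$ with entries
$$J_{ik}=\Delta_k^{r-1}\,\frac{\delta_{ik}-\omega(t_k)}{\psi(t_k)}.$$
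If $\sum\lambda_i=1$, then $\sum\lambda_iJ_i=0$ means $\lambda_k=\omega(t_k)$ for all $k$. Moreover,
$$\langle J_i,u\rangle=\theta_i-\sum_k\omega(t_k)\theta_k,\qquad\theta_k=\frac{\Delta_k^r(a_k+t_k)}{\psi(t_k)}.$$
Put $L_k(t)=\gamma\Delta_k^r(a_k+t)$. By (1), every contact point yields $t\in[0,1]^m$ and $\theta\in\mathbb R$ with
$$\sum_k\omega(t_k)=1,\qquad L_k(t_k)=\theta\,\psi(t_k)\quad(k=1,\dots,m).\tag{9}$$
This includes the case $u=x_i$, where $t=e_i$ and $J_i=0$. Conversely, a solution of (9) in $(0,1)^m$ yields a contact point.

*Step 2: Chords of $\psi$.* As $t\downarrow0$, the function $\psi''$ tends to $+\infty$, $-\infty$, $4$ or $r(r-1)$, according as $r<2$, $2<r<3$, $r=3$ or $r>3$. Fix a sign $\kappa$ and a small rational $\rho>0$ such that $\delta=\omega^{-1}(4\rho)<\frac12$ and $\kappa\psi''\ge2$ on $(0,\delta]$.

For $0\le\alpha\le\beta\le\delta$ with $\beta>0$, let $A_{\alpha\beta}$ be the affine function interpolating $\psi$ at $\alpha$ and $\beta$, or the tangent if $\alpha=\beta$. Its slope has sign $\gamma$. The interpolation remainder formula gives
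$$\kappa(\psi-A_{\alpha\beta})(t)=c\,(t-\alpha)(t-\beta),\qquad c=c(t,\alpha,\beta)\ge1,\quad t\in[0,\delta].\tag{10}$$
There is also $c_0>0$ with
$$\kappa(A_{0\delta}-\psi)(t)\ge c_0\,\omega(t)\qquad\text{for small }t\ge0.\tag{11}$$
For $r>2$ this follows from (10) and $\omega(t)=O(t)$. For $r<2$, both $A_{0\delta}-\psi$ and $\omega$ are asymptotic to $t^{r-1}$.

*Step 3: The reduction.* PARTITION asks whether $\sum_j\pm b_j=0$ for some choice of signs, given positive integers $b_1,\dots,b_n$. Put $h_j=\rho b_j/\sum_ib_i$, and define $\alpha_j,\beta_j,\tau,\tau_0$ by
$$\omega(\alpha_j)=h_j,\qquad\omega(\beta_j)=3h_j,\qquad\omega(\tau)=\rho,\qquad\omega(\tau_0)=1-3\rho.$$
Let $m=n+3$. Choose rational $\Delta_k,a_k$ so that $L_1,\dots,L_m$ are within $\varepsilon^6$, uniformly on $[0,1]$, of the functions
$$A_{\alpha_1\beta_1},\ \dots,\ A_{\alpha_n\beta_n},\qquad A_{\tau\tau},\qquad A_{0\delta}-\kappa\varepsilon^5,\qquad\gamma\varepsilon^{-5}(t-\tau_0).$$

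Let $N$ be the input length. By Hölder continuity, $\alpha_j$ and $\beta_j-\alpha_j$ are at least $2^{-\mathrm{poly}(N)}$. All constants implied below are at most $2^{\mathrm{poly}(N)}$ and independent of $\varepsilon$. Thus $\varepsilon=2^{-\mathrm{poly}(N)}$ is small enough for every estimate. Since $\psi$ and $\omega$ are fixed algebraic functions, the data can be computed in polynomial time by bisection.

*Step 4: A contact point gives a partition.* Let (9) hold with $t\in[0,1]^m$. Equation $n+1$ gives $\theta=O(1)$, and equation $n+3$ then gives $t_{n+3}=\tau_0+O(\varepsilon^5)$. Hence $t_k\le\omega^{-1}(7\rho/2)<\delta$ for all other $k$.

By (10), equation $n+1$ gives $\kappa(\theta-1)\le O(\varepsilon^6)$, and equation $n+2$ gives $\kappa(\theta-1)\ge-O(\varepsilon^5)$. So $\theta=1+O(\varepsilon^5)$. Using (10) again, the quantities
$$(t_j-\alpha_j)(t_j-\beta_j)\quad(j\le n),\qquad(t_{n+1}-\tau)^2,\qquad t_{n+2}$$
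are all $O(\varepsilon^5)$. The first equation of (9) now gives $\sum_j\pm h_j=O(\varepsilon^{c_1})$ for some signs and a fixed $c_1>0$. This sum is an integer multiple of $\rho/\sum_ib_i$, so it is zero.

*Step 5: A partition gives a contact point.* Choose $\xi_j\in\{\alpha_j,\beta_j\}$ with $\sum_j\omega(\xi_j)=2\rho$. Consider the box
$$|t_j-\xi_j|\le\varepsilon^4\ \ (j\le n),\qquad|t_{n+1}-\tau|\le\varepsilon^3,\qquad0\le\omega(t_{n+2})\le\varepsilon^4,\qquad|t_{n+3}-\tau_0|\le\varepsilon^4.$$
On it define $\theta=L_{n+1}(t_{n+1})/\psi(t_{n+1})$. By tangency, $\theta=1+O(\varepsilon^6)$.

For $k\ne n+1$, the function $L_k(t_k)-\theta\psi(t_k)$ has strictly opposite signs on the two faces in direction $k$. This follows from (10) for $k\le n$, from (11) and the shift $-\kappa\varepsilon^5$ for $k=n+2$, and from the large slope for $k=n+3$. Finally,
$$\sum_k\omega(t_k)-1=\omega(t_{n+1})-\omega(\tau)+O(\varepsilon^4)$$
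has strictly opposite signs on the two faces in direction $n+1$. The Poincaré–Miranda theorem gives a common zero of these $m$ functions in the interior of the box. It solves (9) in $(0,1)^m$. □

**Remark 4.1.** Reference 1 also allows $f_i(u)=\alpha_i^{n_i}\|x_i-u\|^{n_i}$ with $n_i\ge1$. For $\alpha_i>0$ its dual objective is $-f_i^*(q_i)$, where $f_i^*$ is the conjugate function and $q_i=-\alpha_in_ip_i^*$. Lemma 2.1 then follows in the same way from the Young–Fenchel inequality. The subdifferentials change only by positive factors, except that $\partial f_i(x_i)$ may shrink to $\{0\}$. So the only possible change of $\mathcal C$ is the loss of demand points. None of the contact points constructed in Theorems 4.2–4.4 is a demand point. The realization $\mathcal C=\iota(E)$ and the three hardness results therefore hold for all such weights and exponents.

We finish with a part of strong duality that does survive at $f=0$. The proof adapts the fixed point argument of Gale, Nikaido and Debreu from market equilibrium theory.

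**Theorem 4.5.** For every location problem in a finite-dimensional normed space, the sets $F(U)$ and $G(\hat B)$ have distance zero.

**Proof.** For $0<\varepsilon<1/m$ let $\Lambda=\{\lambda:\lambda_i\ge\varepsilon,\ \sum\lambda_i=1\}$. For $\lambda\in\Lambda$ let $Z(\lambda)$ be the set of vectors $F(u)-G(p^*)$ with
$$\|p_i^*\|\le1,\qquad\sum_i\lambda_ip_i^*=0,\qquad\lambda^TF(u)=\lambda^TG(p^*).$$
By scalar duality these pairs $(u,p^*)$ form a nonempty convex set, and $u$ minimizes $\lambda^TF$. Each $f_i$ is affine on the set of minimizers, so $Z(\lambda)$ is convex. Minimizers satisfy $\|u\|\le2\max_i\|x_i\|$. Hence $Z$ has a compact graph, bounded independently of $\varepsilon$.

Apply Kakutani's theorem to
$$(\lambda,z)\mapsto\big(\operatorname{argmax}_{\mu\in\Lambda}\mu^Tz\big)\times Z(\lambda),$$
with $z$ in a large cube. We obtain $z=F(u)-G(p^*)$ with $\mu^Tz\le\lambda^Tz=0$ for all $\mu\in\Lambda$. The vertices of $\Lambda$ give $f_i(u)\le g_i(p^*)+O(\varepsilon)$ for every $i$.

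Whenever $g_i(p^*)>f_i(u)+\varepsilon$, multiply $p_i^*$ by $(f_i(u)+\varepsilon)/g_i(p^*)\in(0,1)$ and divide $\lambda_i$ by the same number. The new point still lies in $\hat B$, and its objective vector is within $O(\varepsilon)$ of $F(u)$. □

## References

1. WANKA, G., *Multiobjective Control-Approximation Problems – Duality and Optimality,* Preprint 97-24, Technische Universität Chemnitz, 1997; Journal of Optimization Theory and Applications, 105, pp. 457-475, 2000.

2. WENDELL, R.E., and HURTER, A.P., *Location Theory, Dominance, and Convexity,* Operations Research, 21, pp. 314-321, 1973.

3. CHALMET, L.G., FRANCIS, R.L., and KOLEN, A., *Finding Efficient Solutions for Rectilinear Distance Location Problems Efficiently,* European Journal of Operational Research, 6, pp. 117-124, 1981.

4. GERTH, CH., and PÖHLER, K., *Dualität und algorithmische Anwendung beim vektoriellen Standortproblem,* Optimization, 19, pp. 491-512, 1988.

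5. TAMMER, CH., and TAMMER, K., *Generalization and Sharpening of Some Duality Relations for a Class of Vector Optimization Problems,* ZOR, 35, pp. 249-265, 1991.

6. ISERMANN, H., *On Some Relations Between a Dual Pair of Multiple Objective Linear Programs,* ZOR, 22, pp. 33-41, 1978.

7. JAHN, J., *Duality in Vector Optimization,* Mathematical Programming, 25, pp. 343-353, 1983.

8. BRUMELLE, S., *Duality for Multiple Objective Convex Programs,* Mathematics of Operations Research, 6, pp. 159-172, 1981.

9. HAMEL, A.H., HEYDE, F., LÖHNE, A., TAMMER, CH., and WINKLER, K., *Closing the Duality Gap in Linear Vector Optimization,* Journal of Convex Analysis, 11, pp. 163-178, 2004.

10. BOŢ, R.I., GRAD, S.-M., and WANKA, G., *Duality in Vector Optimization,* Springer, Berlin, 2009.

11. BOŢ, R.I., GRAD, S.-M., and WANKA, G., *Classical Linear Vector Optimization Duality Revisited,* Optimization Letters, 6, pp. 199-210, 2012.

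12. ELLIOTT, M., and GOLUB, B., *A Network Approach to Public Goods,* Journal of Political Economy, 127, pp. 730-776, 2019.

13. MAS-COLELL, A., *On the Equilibrium Price Set of an Exchange Economy,* Journal of Mathematical Economics, 4, pp. 117-126, 1977.

14. DATTA, R.S., *Universality of Nash Equilibria,* Mathematics of Operations Research, 28, pp. 424-432, 2003.

15. LEVY, Y.J., *Projections and Functions of Nash Equilibria,* International Journal of Game Theory, 45, pp. 435-459, 2016.

16. VIGERAL, G., and VIOSSAT, Y., *Semi-Algebraic Sets and Equilibria of Binary Games,* Operations Research Letters, 44, pp. 19-24, 2016.

17. GARG, J., MEHTA, R., VAZIRANI, V.V., and YAZDANBOD, S., *Settling the Complexity of Leontief and PLC Exchange Markets under Exact and Approximate Equilibria,* Proceedings of the 49th ACM Symposium on Theory of Computing, pp. 890-901, 2017.

18. GAREY, M.R., and JOHNSON, D.S., *Computers and Intractability,* Freeman, San Francisco, 1979.

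19. ABRAHAMSEN, M., ADAMASZEK, A., and MILTZOW, T., *The Art Gallery Problem is $\exists\mathbb R$-complete,* Journal of the ACM, 69, Article 4, 2022.
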